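\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\Sb}{\overline{\mathbb{S}}}

\begin{document}

\title{\bf Kalman Filtering over Fading Channels:\\ Deterministic Limit Sets and Exact Almost Sure Stability Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the sample paths of the error covariance of a Kalman filter with random packet dropouts. Wu, Shi, Anderson and Johansson proved zero--one laws for upper and lower almost sure (a.s.) stability over $\ast$-mixing channels, and for the absolute versions of these notions when the system is one--step observable. We assume only that $(A,Q^{1/2})$ is stabilizable and that the shift--invariant events of the channel are trivial, and prove that the entire set of limit points of the covariance is a.s.\ constant. Each stability therefore coincides with its absolute version. For systems whose unit--circle eigenvalues are semisimple, we identify the limit set and determine exactly which channels make it constant for all of them. For $\varphi$-mixing channels, which include the $\ast$-mixing ones, we give necessary and sufficient conditions for both stabilities. For an unstable detectable system and independent arrivals with monotone rates $p_k$, lower stability holds if and only if $\sum_k p_k^r=\infty$, where $r$ is the least number of samples, consecutive or not, that determine the unstable modes. If moreover the rates are non--increasing and no eigenvalue lies on the unit circle, a series test gives the speed at which the covariance escapes to infinity.
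\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

When measurements travel over a wireless link, fading decides which of them reach the estimator, and the error covariance $P_k$ of the Kalman filter becomes random. Much of the literature concerns its mean. Sinopoli et al.~\cite{Sinopoli} found a critical arrival rate for i.i.d.\ losses. This rate was computed for non--degenerate systems in~\cite{Mo} and for general systems in~\cite{Park}, and more general random measurement equations were treated in~\cite{Marelli}. Another line of work concerns the distribution of $P_k$. Bougerol~\cite{Bougerol} used contraction of the Riccati maps to study stationary coefficients. Censi~\cite{Censi} and Kar, Sinopoli and Moura~\cite{Kar} proved weak convergence under packet losses and described the fractal support of the limit law.

Wu, Shi, Anderson and Johansson~\cite{Wu}, continuing~\cite{WuCDC}, asked instead whether $\limsup\Tr P_k$ and $\liminf\Tr P_k$ are finite along almost every path of a non--stationary channel. These properties are called upper and lower a.s.\ stability, and they are called absolute if the bound is deterministic. The setting of~\cite{Wu} is an observable and controllable system without stable modes, together with a $\ast$-mixing channel. Its main theorems are zero--one laws for the two stabilities and, when the observability index $\mathrm{I_o}$ equals one, for the absolute ones.

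Three questions remained. The absolute laws were open for $\mathrm{I_o}>1$. For monotone arrival rates $p_k$, the sufficient condition $\sum p_k^{\mathrm{I_o}}=\infty$ for lower stability did not meet the necessary condition $\sum p_k=\infty$. Finally, upper stability was obtained only for one--step observable and non--degenerate systems. This paper answers these questions as consequences of stronger statements.

\subsection{Model and Contribution}

We keep the erasure model of~\cite{Wu}. Our only standing assumption on the system is stabilizability of $(A,Q^{1/2})$, so $A$ may be singular, degenerate or non--diagonalizable. The results are as follows.
\begin{itemize}
\item If the shift--invariant events of the channel are trivial, the whole limit set of $P_k$ is deterministic (Theorem~\ref{t1}). This covers all strongly mixing channels and all stationary ergodic channels, and it gives the four zero--one laws with no observability assumption.

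\item If the unit--circle eigenvalues of $A$ are semisimple, the limit set is an explicit function of the arrival patterns that occur infinitely often. It is deterministic for all such systems if and only if each pattern recurs with probability zero or one (Theorem~\ref{t2}).

\item For $\varphi$-mixing channels, each stability has a necessary and sufficient series criterion. The rates need not be monotone (Theorem~\ref{t3}).

\item For unstable detectable systems, monotone rates, and independent or suitably weakly dependent arrivals, the criteria become $\sum p_k^r=\infty$ and $\sum(1-p_k)^\nu<\infty$ for some $\nu$ (Theorem~\ref{t4}). The exponent $r$ can equal $2$ while $\mathrm{I_o}$ is arbitrarily large. For independent arrivals with non--increasing rates and no unit--circle eigenvalue, $r$ also governs the rate of escape (Theorem~\ref{t5}).
\end{itemize}
We also show that the necessary condition for upper stability stated in \cite[Theorem~4]{Wu} needs a hypothesis beyond $\ast$-mixing (Example~\ref{ex:psi}). Theorem numbers from~\cite{Wu} refer to its arXiv version.

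Several ingredients are borrowed. The duality between filtering and control is classical, and the summation argument in Lemma~\ref{l:forget} is in the style of Datko~\cite{Datko}. That uniform detectability bounds the covariance goes back to Anderson and Moore~\cite{AM}. Jungers, Kundu and Heemels~\cite{Jungers} used rank conditions, compactness and Skolem's theorem to decide observability of noise--free systems whose losses are constrained by an automaton. We use the same tools to decide finiteness of the covariance. Theorem~\ref{t2}(i) is a pathwise counterpart of the description in~\cite{Kar} of the support of the limit law for i.i.d.\ losses and $Q>0$.

\subsection{Paper Organization}

Section~\ref{s2} sets up the problem. Section~\ref{s3} states and proves the zero--one laws, and Section~\ref{s4} does the same for the stability conditions. Section~\ref{s5} concludes.

\textit{Notations}: $\mathbb N=\{1,2,\dots\}$. We write $X'$ for the transpose, $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm. The cone of real positive semi--definite $n\times n$ matrices is $\mathbb S^n_+$. Its one--point compactification is $\Sb=\mathbb S^n_+\cup\{\infty\}$, with $\Tr\infty=\infty$. The space $\{0,1\}^{\mathbb N}$ has the product topology, and $\theta$ is its shift, $(\theta z)_j=z_{j+1}$. A matrix is stable if its spectral radius is less than one.

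\section{Kalman Filtering over Fading Channels}\label{s2}

\subsection{Kalman Filtering with Packet Dropouts}

Consider the system
\[
x_{k+1}=Ax_k+w_k,\qquad y_k=Cx_k+v_k,
\]
with $x_k\in\mathbb R^n$, $y_k\in\mathbb R^m$, and independent white Gaussian noises of covariances $Q\ge0$ and $R>0$. Put $\gamma_k=1$ if $y_k$ is delivered and $\gamma_k=0$ otherwise, and let $p_k=\PP(\gamma_k=1)$. The channel $\gamma=(\gamma_k)_{k\in\mathbb N}$ is independent of the plant. Starting from a deterministic $P_1\in\mathbb S^n_+$, the prediction error covariance obeys $P_{k+1}=F_{\gamma_k}(P_k)$, where~\cite{Sinopoli}
\[
F_a(X)=AXA'+Q-a\,AXC'(CXC'+R)^{-1}CXA',\qquad a\in\{0,1\}.
\]
We assume throughout that
\begin{enumerate}
\item[(A1)] \emph{The pair $(A,Q^{1/2})$ is stabilizable.}
\end{enumerate}
A change of state coordinates acts on $P_k$ by a fixed congruence and affects none of our assertions. We may therefore write
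\[
A=\operatorname{diag}(B,A_s),\qquad C=[\,H\ \ C_s\,],
\]
where $A_s$ is stable and all eigenvalues of $B\in\mathbb R^{d\times d}$ have modulus at least one.

A \emph{word} is an element $b\in\{0,1\}^L$, and a \emph{past} is an element $z\in\{0,1\}^{\mathbb N}$. Both are read backward in time. The prefix of $z$ of length $L$ is $z|_L$. The past at time $k$ is $\gamma^k=(\gamma_{k-1},\dots,\gamma_1,0,0,\dots)$. With $F_b=F_{b_1}\circ\cdots\circ F_{b_L}$, we have
\[
P_k=F_{\gamma^k|_L}(P_{k-L}),\qquad k>L.
\]
The maps $F_a$ preserve the matrix order, so $F_{z|_L}(0)$ is non--decreasing in $L$. We denote its limit by $\Pi(z)\in\Sb$.

\begin{definition}
A set $T\subset\mathbb Z$ is \emph{detecting} if $\bigcap_{t\in T}\ker HB^t=\{0\}$. A word or past $z$ is detecting if $\{-j:z_j=1\}$ is. The \emph{sampling index} $r$ is the least cardinality of a detecting set.
\end{definition}

Translates and supersets of detecting sets are detecting. A past is detecting if and only if one of its prefixes is. If $d=0$, every set is detecting. If $(C,A)$ is detectable, then $(H,B)$ is observable, so any $d$ consecutive integers form a detecting set and $d/m\le r\le d$. If $(C,A)$ is observable, then $r\le\mathrm{I_o}$, where $\mathrm{I_o}$ is the least number of consecutive outputs that determine the state of the noise--free system.

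\subsection{Ergodic and Mixing Fading Channels}

We call the channel \emph{ergodic} if $\PP(\gamma\in E)\in\{0,1\}$ for every Borel set $E$ with $\theta^{-1}E=E$. Stationarity is not required. Next put
\[
\varphi(N)=\sup|\PP(G\mid E)-\PP(G)|,\qquad
\psi(N)=\sup\Big|\frac{\PP(E\cap G)}{\PP(E)\PP(G)}-1\Big|,
\]
where the suprema run over $k\in\mathbb N$ and over events $E\in\sigma(\gamma_1,\dots,\gamma_k)$ and $G\in\sigma(\gamma_{k+N},\gamma_{k+N+1},\dots)$ of positive probability. The channel is \emph{$\varphi$-mixing} if $\varphi(N)\to0$, and \emph{$\ast$-mixing} if $\psi(N)\to0$. Independent arrivals have $\psi(1)=0$. We have
\[
\ast\text{-mixing}\ \Rightarrow\ \varphi\text{-mixing}\ \Rightarrow\ \text{strong mixing}\ \Rightarrow\ \text{trivial tail}\ \Rightarrow\ \text{ergodic}.
\]
The first three implications are standard~\cite{Bradley}. The last holds because invariant sets are tail sets.

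\subsection{Problems of Interest}

\begin{definition}[\cite{Wu}]
The filter is \emph{upper a.s.\ stable} if $\limsup_k\Tr P_k<\infty$ a.s. It is \emph{absolutely upper a.s.\ stable} if $\limsup_k\Tr P_k<c$ a.s.\ for some constant $c$. The two \emph{lower} notions are obtained by using $\liminf$.
\end{definition}

All four notions are determined by the set $\cL(\gamma)\subset\Sb$ of limit points of $(P_k)$. This set is nonempty and compact, and $\limsup\Tr P_k$ and $\liminf\Tr P_k$ are the maximum and minimum of the trace on it.

We compare $\cL(\gamma)$ with the set $\cZ(\gamma)$ of limit points of $(\gamma^k)$. Call a word $b$ of length $L$ \emph{recurrent} if $\gamma^k|_L=b$ for infinitely many $k$. Then $z\in\cZ(\gamma)$ if and only if all prefixes of $z$ are recurrent. By compactness, every recurrent word is a prefix of such a $z$. Moreover $\theta\cZ(\gamma)\subset\cZ(\gamma)$, since $\theta\gamma^k=\gamma^{k-1}$.

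\subsection{Discussions}

Without (A1), the limit set can be random even for independent arrivals. Take $A=C=R=P_1=1$, $Q=0$ and $p_k=2^{-k}$. Then $P_k$ converges to $1/(1+\sum_t\gamma_t)$, which is not a.s.\ constant.

\section{The Zero--One Laws}\label{s3}

Our first theorem contains Theorems~1 and~2 of~\cite{Wu}.

\begin{theorem}\label{t1}
Let (A1) hold.
\begin{itemize}
\item[(i)] For every $\gamma\in\{0,1\}^{\mathbb N}$, the set $\cL(\gamma)$ does not depend on $P_1$, and $\cL(\theta\gamma)=\cL(\gamma)$.
\item[(ii)] If the channel is ergodic, there is a deterministic compact set $\cL_*\subset\Sb$ such that $\cL(\gamma)=\cL_*$ a.s.
\end{itemize}
In particular, over an ergodic channel $\limsup\Tr P_k$ and $\liminf\Tr P_k$ are a.s.\ equal to constants in $[0,\infty]$, and each a.s.\ stability is equivalent to its absolute version.
\end{theorem}

The second theorem identifies the limit set and the channels for which it is deterministic. We call a system \emph{regular} if every eigenvalue of $A$ of modulus one is semisimple. Equivalently, $\sup_{j\ge0}\|B^{-j}\|<\infty$.

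\begin{theorem}\label{t2}
Let all systems below satisfy (A1).
\begin{itemize}
\item[(i)] For a regular system and every path $\gamma$,
\begin{equation}\label{formula}
\cL(\gamma)=\{\Pi(z):z\in\cZ(\gamma)\}.
\end{equation}
For an arbitrary system, \eqref{formula} holds if $(P_k)$ is bounded, and also if every $z\in\cZ(\gamma)$ has finitely many ones.
\item[(ii)] The following properties of a channel are equivalent:
\begin{itemize}
\item[(a)] every word is recurrent with probability zero or one;
\item[(b)] $\cL(\gamma)$ is a.s.\ constant for every regular system;
\item[(c)] $\cL(\gamma)$ is a.s.\ constant for the scalar system $A=2$, $C=Q=R=1$.
\end{itemize}
\item[(iii)] Under (a), for every system, regular or not, each of $\limsup\Tr P_k$ and $\liminf\Tr P_k$ is either a.s.\ infinite or a.s.\ bounded by a deterministic constant.
\end{itemize}
\end{theorem}

We develop the necessary lemmas and then prove the two theorems.

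\subsection{Supporting Lemmas}

Given a word or past $b$, a vector $v\in\mathbb R^n$ and an input $u=(u_j)$ with $u_j\in\mathbb R^m$, define
\[
\xi_0=v,\qquad \xi_j=A'\xi_{j-1}+b_jC'u_j,\qquad
J_L(u)=\sum_{j=1}^L\big(\xi_{j-1}'Q\xi_{j-1}+u_j'Ru_j\big).
\]
Write $\xi_j=(\eta_j,\zeta_j)$ with $\eta_j\in\mathbb R^d$, so that $\eta_j=B'\eta_{j-1}+b_jH'u_j$.

\begin{lemma}\label{l:dual}
There are constants $\kappa$, depending only on the system, and $\beta$, depending also on $P_1$, such that for every word $b$ of length $L$:
\begin{itemize}
\item[(i)] $v'F_b(X)v=\min_u\{J_L(u)+\xi_L'X\xi_L\}$;
\item[(ii)] $\sum_{j=0}^L|\xi_j|^2\le\kappa\,(|v|^2+J_L(u))$ for every $u$;
\item[(iii)] $\eta_L'B^{-L}x=\eta_0'x+\sum_{j=1}^Lb_ju_j'HB^{-j}x$ for every $u$ and every $x\in\mathbb R^d$;
\item[(iv)] $\xi'P_k\xi\le\beta|\xi|^2$ for all $k$, all paths, and all $\xi$ of the form $(0,\zeta)$.
\end{itemize}
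\end{lemma}

\begin{proof}
For $L=1$, statement (i) follows by completing the square. The minimizer is $u_1=-b_1(CXC'+R)^{-1}CXA'v$. Induction gives the general case.

For (ii), choose $K$ with $A-Q^{1/2}K$ stable and write
\[
\xi_j=(A-Q^{1/2}K)'\xi_{j-1}+\big(K'Q^{1/2}\xi_{j-1}+b_jC'u_j\big).
\]
Since $R>0$, the squared norms of the forcing terms sum to at most a constant times $J_L(u)$. Young's convolution inequality gives the claim.

Statement (iii) follows by telescoping $\eta_j'B^{-j}x$. For (iv), apply (i) to $P_k=F_{\gamma^k|_{k-1}}(P_1)$ with $u=0$, and use the stability of $A_s$.
\end{proof}

The next estimate shows that returns to a bounded set erase the initial condition, however rare they are.

\begin{lemma}\label{l:forget}
Fix a path $\gamma$, and let $P^X_k$ be the solution with $P_1=X$. For $c>0$, let $N_k$ be the number of $t\in\{1,\dots,k\}$ with $P^0_t\le cI$. Then
\[
0\le P_k^X-P_k^0\le\frac{\kappa^2(1+c)\|X\|}{N_k}\,(I+P_k^0).
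\]
\end{lemma}

\begin{proof}
Note that $N_k\ge1$, since $P_1^0=0$. The left inequality is monotonicity. Put
\[
M_t=A-\gamma_tAP_t^0C'(CP_t^0C'+R)^{-1}C,\qquad \Psi_{k,t}=M_{k-1}\cdots M_t,\qquad\Psi_{k,k}=I.
\]
By the formula for the minimizer, the optimal trajectory for $v'P_k^0v$ in Lemma~\ref{l:dual}(i) is $\xi_j=\Psi_{k,k-j}'v$. Lemma~\ref{l:dual}(ii) therefore gives
\begin{equation}\label{energy}
\sum_{t=1}^k|\Psi_{k,t}'v|^2\le\kappa\,v'(I+P_k^0)v .
\end{equation}
Using the same input with terminal weight $X$ gives
\begin{equation}\label{compare}
v'P_k^Xv\le v'P_k^0v+\|X\|\,|\Psi_{k,1}'v|^2 .
\end{equation}
Let $t\le k$ satisfy $P_t^0\le cI$. Then \eqref{energy} at time $t$ shows that $\|\Psi_{t,1}\|^2\le\kappa(1+c)$. Since $\Psi_{k,1}=\Psi_{k,t}\Psi_{t,1}$, we obtain
\[
|\Psi_{k,1}'v|^2\le\kappa(1+c)\,|\Psi_{k,t}'v|^2 .
\]
Sum this over the $N_k$ admissible values of $t$, apply \eqref{energy}, and substitute in \eqref{compare}.
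\end{proof}

For a detecting word $b$ of length $L$, the matrix
\[
W_b=\sum_{j=1}^Lb_j(HB^{-j})'HB^{-j}
\]
is positive definite. Let $\sigma_b$ be its least eigenvalue, with the convention $\sigma_b^{-1}=0$ if $d=0$.

\begin{lemma}\label{l:upper}
There are constants $c_1,c_2>1$, depending only on the system and $P_1$, with the following property. For every detecting word $b$ of length $L$ and every $v$, some input gives $\eta_L=0$ and
\[
J_L(u)+|\xi_L|^2\le c_1^L(1+\sigma_b^{-1})|v|^2 .
\]
Moreover, $\Tr P_k\le c_2^L(1+\sigma_b^{-1})$ whenever $k>L$ and $\gamma^k|_L=b$.
\end{lemma}

\begin{proof}
Take $u_j=-b_jHB^{-j}W_b^{-1}\eta_0$. Lemma~\ref{l:dual}(iii) gives $\eta_L=0$. Also $\sum_j|u_j|^2=\eta_0'W_b^{-1}\eta_0\le\sigma_b^{-1}|v|^2$. The recursion for $\xi_j$ amplifies $|v|+\max_j|u_j|$ by at most a factor exponential in $L$, which proves the first bound. Finally, $v'P_kv\le J_L(u)+\beta|\xi_L|^2$ by Lemma~\ref{l:dual}(i) and (iv).
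\end{proof}

We use two classical facts. First, if all eigenvalues of a matrix $M$ have modulus at least one, then
\begin{equation}\label{nodecay}
M^jx\to0\quad\Longrightarrow\quad x=0 .
\end{equation}
Indeed, the complex vectors whose orbits tend to zero form an invariant subspace that contains no eigenvector. Second, the Skolem--Mahler--Lech theorem~\cite{Lech} states that the zero set of a linear recurrence sequence over a field of characteristic zero is the union of a finite set and finitely many arithmetic progressions.

\begin{lemma}\label{l:finite}
A past $z$ satisfies $\Pi(z)\ne\infty$ if and only if it is detecting. In that case $v'\Pi(z)v=\min_uJ_\infty(u)$, and a minimizer satisfies $u,\xi\in\ell^2$.
\end{lemma}

\begin{proof}
Suppose that $z|_L$ is detecting. The input of Lemma~\ref{l:upper}, continued by zeros, has $J_\infty(u)<\infty$, because $\eta_j=0$ for $j\ge L$ and $\zeta_j$ decays geometrically. Lemma~\ref{l:dual}(i) gives $\Pi(z)\ne\infty$.

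Now suppose that $\Pi(z)\ne\infty$. Every input satisfies $J_\infty(u)\ge v'\Pi(z)v$. The minimizers for the finite horizons have cost at most $v'\Pi(z)v$, so a subsequence of them converges coordinatewise. Its limit $u$ satisfies $J_L(u)\le v'\Pi(z)v$ for all $L$, and is therefore a minimizer. Lemma~\ref{l:dual}(ii) gives $\xi\in\ell^2$.

It remains to show that $z$ is detecting. Otherwise there is $x\ne0$ with $z_jHB^{-j}x=0$ for all $j$. The numbers $|HB^{-j}x|^2$ form a linear recurrence sequence, being a linear function of $(B^{-1}\otimes B^{-1})^j$. By the Skolem--Mahler--Lech theorem there are $j_0,q\in\mathbb N$ such that
\[
j\ge j_0\ \text{ and }\ HB^{-j}x=0\quad\Longrightarrow\quad HB^{-j-q}x=0 .
\]
Let $V=\operatorname{span}\{B^{-qi}x:i\ge0\}$. Then $B^qV=V$, and $z_jHB^{-j}y=0$ for all $y\in V$ and $j\ge j_0$.

Take a minimizing trajectory with $v=(x,0)$. By Lemma~\ref{l:dual}(iii), for $y\in V$ the number $\mu(y)=\eta_j'B^{-j}y$ does not depend on $j\ge j_0$. Hence
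\[
\mu(B^{qi}y)=\eta_{j_0+qi}'B^{-j_0}y\longrightarrow0\qquad(i\to\infty).
\]
Applying \eqref{nodecay} to the adjoint of $B^q|_V$ gives $\mu=0$. But Lemma~\ref{l:dual}(iii) also gives $\mu(x)=\eta_0'x=|x|^2>0$, a contradiction.
\end{proof}

\begin{lemma}\label{l:path}
Fix a path $\gamma$. If $k_i\to\infty$, $\gamma^{k_i}\to z$, and $z$ is not detecting, then $P_{k_i}\to\infty=\Pi(z)$. Furthermore:
\begin{itemize}
\item[(i)] $\liminf\Tr P_k<\infty$ if and only if some detecting word is recurrent;
\item[(ii)] $\limsup\Tr P_k<\infty$ if and only if, for some $L$, every recurrent word of length $L$ is detecting.
\end{itemize}
\end{lemma}

\begin{proof}
For each $L$ and all large $i$ we have $P_{k_i}\ge F_{z|_L}(0)$. The first assertion now follows from Lemma~\ref{l:finite}.

Both ``if'' parts follow from Lemma~\ref{l:upper}. For (ii), note that $\gamma^k|_L$ is recurrent for all large $k$, because there are finitely many words of length $L$.

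Suppose that $(P_{k_i})$ is bounded, and pass to a subsequence with $\gamma^{k_i}\to z$. Then $z$ is detecting, so it has a detecting prefix, and this prefix is recurrent. This proves (i).

If the condition in (ii) fails, choose $k_L>L$ with $\gamma^{k_L}|_L$ not detecting. A subsequence of $(\gamma^{k_L})$ converges to a past that has no detecting prefix. Along this subsequence $P_k\to\infty$.
\end{proof}

\begin{lemma}\label{l:cont}
Let $z$ be a detecting past. Suppose that (a) $z$ has finitely many ones, or (b) some detecting word occurs infinitely often as a block of $z$, or (c) the system is regular. If $k_i\to\infty$ and $\gamma^{k_i}\to z$, then $P_{k_i}\to\Pi(z)$.
\end{lemma}

\begin{proof}
Fix $v$. Call an input $\tilde u$ \emph{terminating} if $\tilde u_j=0$ and $\tilde\eta_j=0$ for all large $j$. For such an input, each large $L$ and all sufficiently large $i$, Lemma~\ref{l:dual}(i) and (iv) give
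\[
v'F_{z|_L}(0)v\le v'P_{k_i}v\le J_\infty(\tilde u)+\beta|\tilde\xi_L|^2 .
\]
Here $\tilde\xi_L\to0$ as $L\to\infty$. So it suffices to find terminating inputs whose cost approaches $v'\Pi(z)v$. Let $u$ be a minimizer from Lemma~\ref{l:finite}, with trajectory $\xi=(\eta,\zeta)$.

(a) Optimality forces $u_j=0$ when $z_j=0$. Thus eventually $\eta_j=B'\eta_{j-1}$, and \eqref{nodecay} shows that $u$ is itself terminating.

(b) Suppose that the detecting word starts at position $L+1$ of $z$. Follow $u$ up to time $L$, then use the input of Lemma~\ref{l:upper} for the initial vector $\xi_L$, and then use zeros. This input is terminating, and its cost is at most $J_\infty(u)+O(|\xi_L|^2)$. Let $L\to\infty$ along the occurrences of the word.

(c) Fix $L_0$ with $z|_{L_0}$ detecting, and let $L>L_0$. Put $a_j=1$ for $j\le L$, $a_j=2-j/L$ for $L\le j\le2L$, and $a_j=0$ afterwards. We take $\tilde u_j=a_ju_j+\delta_j$, where $\delta$ is supported in $\{1,\dots,L_0\}$. The error $e_j=\tilde\eta_j-a_j\eta_j$ satisfies
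\[
e_0=0,\qquad e_j=B'e_{j-1}+(a_{j-1}-a_j)B'\eta_{j-1}+z_jH'\delta_j .
\]
The solution on $j\ge L_0$ that vanishes for $j\ge2L$ is
\[
e_j=-\frac1L\sum_{i=\max(j,L)}^{2L-1}(B')^{-(i-j)}\eta_i,\qquad L_0\le j\le2L .
\]
Let $\varepsilon_L^2=\sum_{i\ge L}|\eta_i|^2$, which tends to zero. Regularity and the Cauchy--Schwarz inequality give $|e_j|=O(\varepsilon_LL^{-1/2})$, uniformly in $j$.

Since $W_{z|_{L_0}}>0$, Lemma~\ref{l:dual}(iii) shows that the required value $e_{L_0}$ is reached from $e_0=0$ by some $\delta$ of norm $O(|e_{L_0}|)$. With this $\delta$, the input $\tilde u$ is terminating and $\|e\|_{\ell^2}=O(\varepsilon_L)$. Hence $\tilde u\to u$ and $\tilde\eta\to\eta$ in $\ell^2$ as $L\to\infty$. Stability of $A_s$ gives $\tilde\zeta\to\zeta$ in $\ell^2$ as well. Therefore $J_\infty(\tilde u)\to J_\infty(u)$.
\end{proof}

\subsection{Proof of Theorem~\ref{t1}}

Let $k_i\to\infty$ and $P^0_{k_i}\to Y\in\Sb$. We claim that $P^X_{k_i}\to Y$. If $Y=\infty$, this follows from $P_k^X\ge P_k^0$. Otherwise apply Lemma~\ref{l:forget} with $c>\|Y\|$, for which $N_{k_i}\to\infty$. Since $\Sb$ is compact, the claim shows that $(P^X_k)$ and $(P^0_k)$ have the same limit points. The sequence $(P_{k+1})$ is the solution along $\theta\gamma$ started from $P_2$, so $\cL(\theta\gamma)=\cL(\gamma)$. This proves (i).

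Fix a metric $\rho$ for $\Sb$ and a countable dense set $\{Y_i\}$. Each function
\[
\gamma\longmapsto\rho(Y_i,\cL(\gamma))=\liminf_k\rho(Y_i,P_k)
\]
is Borel, and it is shift--invariant by (i). Over an ergodic channel it is therefore a.s.\ constant. These countably many distances determine the compact set $\cL(\gamma)$, which proves (ii). The last assertion follows by taking the maximum and minimum of the trace on $\cL_*$. \qed

\subsection{Proof of Theorem~\ref{t2}}

(i) By compactness, it suffices to show that $P_{k_i}\to\Pi(z)$ whenever $k_i\to\infty$ and $\gamma^{k_i}\to z$. If $z$ is not detecting, this is Lemma~\ref{l:path}. Let $z$ be detecting. Lemma~\ref{l:cont}(c) covers regular systems, and Lemma~\ref{l:cont}(a) covers pasts with finitely many ones. If $(P_k)$ is bounded, take $L$ from Lemma~\ref{l:path}(ii). All shifts of $z$ lie in $\cZ(\gamma)$, so every block of $z$ of length $L$ is recurrent and hence detecting. One of these blocks occurs infinitely often in $z$, and Lemma~\ref{l:cont}(b) applies.

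(ii) There are countably many words, so (a) is equivalent to $\cZ(\gamma)$ being a.s.\ constant. Thus (a) implies (b) by \eqref{formula}, and (b) clearly implies (c).

For the scalar system in (c), the maps $F_0(x)=4x+1$ and $F_1(x)=1+4x/(1+x)$ extend to continuous, strictly increasing maps of $[0,\infty]$, and $\Pi(z)=F_{z_1}(\Pi(\theta z))$. We use the separation of their ranges, as in~\cite{Censi,Kar}. From $\Pi\ge1$ we get $\Pi\ge F_1(1)=3$. Hence $\Pi(z)\ge13$ if $z_1=0$, whereas $\Pi(z)\le5$ if $z_1=1$. So $\Pi(z)$ determines $z_1$ and $\Pi(\theta z)$, and by induction $\Pi$ is injective. By \eqref{formula}, $\cZ(\gamma)=\Pi^{-1}(\cL(\gamma))$, and (c) implies (a).

(iii) Under (a), the set of recurrent words is a.s.\ a fixed set. By Lemma~\ref{l:path}, this set decides whether each of the two limits is finite. When a limit is finite, Lemma~\ref{l:upper} bounds it in terms of finitely many fixed words. \qed

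\section{Almost Sure Stability Conditions}\label{s4}

We now determine which side of the zero--one law occurs. All channels in the theorems below are ergodic. By Theorem~\ref{t1}, ``stable'' may therefore be read in either the ordinary or the absolute sense.

\subsection{Main Results}

\subsubsection{General Stability Conditions}

\begin{theorem}\label{t3}
Let (A1) hold and let the channel be $\varphi$-mixing.
\begin{itemize}
\item[(i)] The filter is lower a.s.\ stable if and only if some finite detecting set $T\subset\mathbb N$ satisfies
\[
\sum_{k}\PP(\gamma_{k+t}=1\text{ for all }t\in T)=\infty .
\]
\item[(ii)] The filter is upper a.s.\ stable if and only if some $L\in\mathbb N$ satisfies
\[
\sum_{k}\PP\big(\{1\le t\le L:\gamma_{k+t}=1\}\text{ is not detecting}\big)<\infty .
\]
\item[(iii)] Almost surely, $\cZ(\gamma)$ is the set of pasts $z$ such that $\sum_k\PP(\gamma^k|_L=z|_L)=\infty$ for every $L$.
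\end{itemize}
\end{theorem}

\begin{example}
Strong mixing does not suffice in Theorem~\ref{t3}. Divide time into independent consecutive blocks of lengths $2^i$, $i\in\mathbb N$. Let block $i$ be entirely delivered with probability $i^{-2}$, and entirely lost otherwise. A past and a future at distance $N$ share at most one block, and its length exceeds $N$. The covariance of a past event and a future event is thus at most $(\log_2N)^{-2}$ for $N\ge2$, so the channel is strongly mixing. Here $\sum p_k=\infty$, but only finitely many packets arrive. Hence (i) fails for the scalar system $A=2$, $C=Q=R=1$.
\end{example}

\subsubsection{Conditions on the Arrival Rates}

\begin{theorem}\label{t4}
Let (A1) hold, let $(C,A)$ be detectable, and let $d\ge1$. Suppose that the channel is $\ast$-mixing and that $(p_k)$ is monotone.
\begin{itemize}
\item[(i)] If $\sum_kp_k^r=\infty$, the filter is lower a.s.\ stable. The converse holds if $\psi(1)<\infty$ or $r=1$.
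\item[(ii)] If $\sum_k(1-p_k)^\nu<\infty$ for some $\nu\in\mathbb N$, the filter is upper a.s.\ stable. The converse holds if $\psi(1)<1$.
\item[(iii)] Let $\psi(1)<1$. If $\nu$ is the least positive integer with $\sum_k(1-p_k)^\nu<\infty$, then
\[
\cL_*=\{\Pi(z):z\text{ has fewer than }\nu\text{ zeros}\}.
\]
If instead $\nu$ is the least positive integer with $\sum_kp_k^\nu<\infty$, then
\[
\cL_*=\{\Pi(z):z\text{ has fewer than }\nu\text{ ones}\}.
\]
\end{itemize}
\end{theorem}

Part (i) improves the exponent $\mathrm{I_o}$ of \cite[Theorem~3]{Wu} to the optimal one. Part (ii) removes the one--step observability and non--degeneracy hypotheses from the sufficiency parts of \cite[Theorems~6 and~7]{Wu}. Part (iii) gives the values of $\limsup\Tr P_k$ and $\liminf\Tr P_k$, for regular and non--regular systems alike.

\begin{example}
Let $A$ be twice the cyclic shift of $\mathbb R^{2m}$, let $C$ read the first $m$ coordinates, and let $Q=I$. Then $\mathrm{I_o}=m+1$. On the other hand $\{0,m\}$ is detecting, so $r=2$. For independent arrivals with $p_k=k^{-\alpha}$, the filter is lower a.s.\ stable exactly when $\alpha\le1/2$. The conditions of~\cite{Wu} leave the range $1/(m+1)<\alpha\le1$ undecided.
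\end{example}

\begin{example}\label{ex:psi}
The hypotheses on $\psi(1)$ in the two converses cannot be dropped. Let $\epsilon_i$ be independent fair bits, and put $\gamma_{2i-1}=\epsilon_i$ and $\gamma_{2i}=1-\epsilon_i$. Then $\psi(1)=1$, $\psi(2)=0$ and $p_k=1/2$. Three consecutive losses never occur, so $P_k$ is bounded for the scalar system $A=2$, $C=Q=R=1$. Yet $\sum(1-p_k)^\nu=\infty$ for every $\nu$. Consequently Theorem~4 of~\cite{Wu}, and the necessity parts of Theorems~6 and~7 there, do not hold for all $\ast$-mixing channels. Their proof multiplies the probabilities of adjacent losses, which $\ast$-mixing alone does not justify.

For the converse in (i), take independent bits with $\PP(\epsilon_i=1)=1/(i+1)$, and put $\gamma_{2i-1}=\gamma_{2i}=\epsilon_i$. Again $\psi(2)=0$. Two consecutive packets arrive infinitely often. Every detectable system with $d=2$ and $m=1$ that satisfies (A1) is therefore lower a.s.\ stable, although $r=2$ and $\sum p_k^2<\infty$.
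\end{example}

\subsubsection{Rate of Escape}

When lower stability fails, $P_k\to\infty$ a.s. The next test measures how fast.

\begin{theorem}\label{t5}
Let (A1) hold, let $(C,A)$ be detectable, let $d\ge1$, and suppose that $A$ has no eigenvalue of modulus one. Let the $\gamma_k$ be independent, with $(p_k)$ non--increasing. Let $(\ell_k)$ be a positive non--decreasing sequence such that $\ell_k\to\infty$ and $\ell_k/k$ is non--increasing with limit zero. Then, almost surely,
\[
\liminf_{k\to\infty}\frac{\log(1+\Tr P_k)}{\ell_k}=
\begin{cases}
0&\text{if }\sum_kp_k^r\,\ell_k^{\,r-1}=\infty,\\[1mm]
\infty&\text{if }\sum_kp_k^r\,\ell_k^{\,r-1}<\infty .
\end{cases}
\]
\end{theorem}

For instance, let $r\ge2$ and $p_k=k^{-\alpha}$ with $1/r<\alpha<1$. Taking powers of $k$ for $\ell_k$ gives
\[
\liminf_{k\to\infty}\frac{\log\log\Tr P_k}{\log k}=\frac{r\alpha-1}{r-1}\qquad\text{a.s.}
\]

\subsection{Supporting Lemmas}

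The following Borel--Cantelli lemma is classical (see~\cite{IT}). We include the short proof.

\begin{lemma}\label{l:bc}
Let the channel be $\varphi$-mixing, and let $E_k\in\sigma(\gamma_{k+1},\dots,\gamma_{k+L})$ for a fixed $L$. Then $\PP(E_k\text{ infinitely often})$ equals zero if $\sum\PP(E_k)<\infty$, and equals one otherwise.
\end{lemma}

\begin{proof}
The convergent case is the first Borel--Cantelli lemma. Suppose that the probability is less than one. Then $\delta=\PP(\bigcap_{j\ge k_0}E_j^c)>0$ for some $k_0$. Choose $N$ with $\varphi(N)\le\delta/2$, and put $G_k=\bigcap_{j\ge k+L+N}E_j^c$. For $k\ge k_0$ we have $\PP(E_k\cap G_k)\ge\frac\delta2\PP(E_k)$. Each outcome belongs to at most $L+N$ of the events $E_k\cap G_k$. Hence $\sum_{k\ge k_0}\PP(E_k)\le2(L+N)/\delta<\infty$.
\end{proof}

The next lemma shows that detecting sets of minimal size are plentiful and not too badly conditioned. It also reduces the computation of $r$ to a finite search in $\{0,\dots,2^d-1\}$.

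\begin{lemma}\label{l:cube}
Let $(C,A)$ be detectable, let $d\ge1$, and put $D=2^d$. There is $c_3>1$ such that, for every $a\in\mathbb Z^r$, the cube $a+\{0,\dots,D-1\}^r$ contains a point $s$ with distinct coordinates and
\[
\sum_{i=1}^r(HB^{s_i})'HB^{s_i}\ \ge\ c_3^{-(1+|a|_\infty)}\,I .
\]
\end{lemma}

\begin{proof}
Let $\{t_1,\dots,t_r\}$ be detecting, and select $d$ independent rows from the matrices $HB^{t_i}$. This gives submatrices $H_i$ of $H$, with $d_i$ rows each, such that the square matrix
\[
G(s)=\begin{bmatrix}H_1B^{s_1}\\ \vdots\\ H_rB^{s_r}\end{bmatrix}
\]
is nonsingular at $s=t$. Put $\Delta(s)=\det G(s)$.

Fix all variables except $s_i$. By Laplace expansion and the Cauchy--Binet formula, $\Delta$ is a linear function of $(\bigwedge^{d_i}B)^{s_i}$. It therefore satisfies, in the variable $s_i$, the recurrence given by the characteristic polynomial of $\bigwedge^{d_i}B$. This polynomial does not depend on the other variables, has degree at most $D$, and has a nonzero constant term. Multiplying it by a power of $\lambda-1$, we may take its degree to be exactly $D$.

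Let $V(a)$ list the $D^r$ values of $\Delta$ on the cube at $a$. By the recurrence, increasing $a_i$ by one multiplies $V(a)$ by a fixed invertible matrix. Since $V(t)\ne0$, there is $c>1$ such that every cube contains a point $s$ with $|\Delta(s)|\ge c^{-(1+|a|_\infty)}$. Enlarging $c$, we also have $\|G(s)\|\le c^{1+|a|_\infty}$ on the cube.

The least singular value of $G(s)$ is at least $|\Delta(s)|/\|G(s)\|^{d-1}$, and $G(s)'G(s)\le\sum_i(HB^{s_i})'HB^{s_i}$. This proves the inequality with $c_3=c^{2d}$. In particular $\{s_1,\dots,s_r\}$ is detecting, so its elements are distinct by the minimality of $r$.
\end{proof}

\subsection{Proofs of Statements}

\subsubsection{Proof of Theorem~\ref{t3}}

Some detecting word is recurrent if and only if, for some finite detecting $T\subset\mathbb N$, the event $\{\gamma_{k+t}=1\text{ for all }t\in T\}$ occurs for infinitely many $k$. All recurrent words of length $L$ are detecting if and only if the event in (ii) occurs for only finitely many $k$. There are countably many choices of $T$ and $L$, so (i) and (ii) follow from Lemmas~\ref{l:path} and~\ref{l:bc}. For (iii), apply Lemma~\ref{l:bc} to each word. \qed

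\subsubsection{Proof of Theorem~\ref{t4}}

Let $t_1<\dots<t_h$ have gaps at least $N$, where $\psi(N)<\infty$, and let $a_i\in\{0,1\}$. Induction on $h$ gives
\begin{equation}\label{product}
\PP(\gamma_{t_i}=a_i,\ 1\le i\le h)\le(1+\psi(N))^{h-1}\prod_{i=1}^h\PP(\gamma_{t_i}=a_i).
\end{equation}
If $\psi(N)<1$, the reverse inequality holds with $1-\psi(N)$ in place of $1+\psi(N)$. Fix $N$ with $\psi(N)<1$.

(i) Apply Lemma~\ref{l:cube} with $a_i=i(D+N)$. It gives a detecting set $T\subset\mathbb N$ with $r$ elements and gaps at least $N$. The $k$th term of the series in Theorem~\ref{t3}(i) is then at least
\[
(1-\psi(N))^{r-1}\min_{t\in T}p_{k+t}^r .
\]
By monotonicity the minimum is attained at the same $t$ for all $k$. Thus the series diverges if $\sum p_k^r=\infty$.

Conversely, let $T$ be any finite detecting set, and keep $r$ of its elements. If $\psi(1)<\infty$, then \eqref{product} with gap one bounds the $k$th term by a constant times $\sum_{t\in T}p_{k+t}^r$. For $r=1$ this bound needs no assumption. So $\sum p_k^r<\infty$ makes all these series converge.

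(ii) Put $L=\nu(d+N)$ and consider the blocks
\[
\{i(d+N)+1,\dots,i(d+N)+d\},\qquad0\le i<\nu .
\]
Each block is detecting. If $\{1\le t\le L:\gamma_{k+t}=1\}$ is not detecting, every block therefore contains a loss. A union bound and \eqref{product} show that this has probability at most $(2d)^\nu\sum_{t=1}^L(1-p_{k+t})^\nu$. This is summable in $k$, and Theorem~\ref{t3}(ii) applies.

Conversely, let $\psi(1)<1$. Since $d\ge1$, the empty set is not detecting. The $k$th term in Theorem~\ref{t3}(ii) is thus at least
\[
(1-\psi(1))^{L-1}\min_{1\le t\le L}(1-p_{k+t})^L .
\]
By monotonicity, convergence of that series implies $\sum(1-p_k)^L<\infty$.

(iii) In the first case $p_k\to1$. For a fixed word $b$ of length $L$ and large $k$, both directions of \eqref{product} show that $\PP(\gamma^k|_L=b)$ is within constant factors of $\prod_{j:b_j=0}(1-p_{k-j})$. By monotonicity, the sum of these products diverges exactly when $b$ has fewer than $\nu$ zeros. By Theorem~\ref{t3}(iii), $\cZ(\gamma)$ is a.s.\ the set of pasts with fewer than $\nu$ zeros. By part (ii), $(P_k)$ is a.s.\ bounded, so \eqref{formula} applies.

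In the second case, the same argument shows that $\cZ(\gamma)$ is a.s.\ the set of pasts with fewer than $\nu$ ones. Again \eqref{formula} applies. \qed

\subsubsection{Proof of Theorem~\ref{t5}}

\emph{Convergent case.} Fix $K\in\mathbb N$. Let $E_t$ be the event that $\gamma_t=1$ and at least $r-1$ further packets arrive in $(t,t+2K\ell_t]$. Then $\PP(E_t)\le p_t^r(2K\ell_t)^{r-1}$, so a.s.\ only finitely many $E_t$ occur.

Let $k$ be large and put $L=\lfloor K\ell_k\rfloor\le k/2$. Suppose that $b=\gamma^k|_L$ has at least $r$ ones, and let $t\ge k/2$ be the earliest of the corresponding times. Then $\ell_k\le(k/t)\ell_t\le2\ell_t$, so $E_t$ occurs. Hence, a.s.\ for all large $k$, the word $b$ has fewer than $r$ ones and is not detecting.

Choose a unit vector $x$ with $b_jHB^{-j}x=0$ for all $j\le L$. Take $v=(x,0)$ and the optimal input for $v'F_b(P_{k-L})v$. Lemma~\ref{l:dual}(iii) gives $\eta_L'B^{-L}x=1$. Parts (i) and (ii) of that lemma then give
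\[
\|B^{-L}\|^{-2}\le|\eta_L|^2\le\kappa(1+\Tr P_k).
\]
All eigenvalues of $B$ lie outside the closed unit disc, so $\|B^{-L}\|=O(\lambda^{-L})$ for some $\lambda>1$. The $\liminf$ is thus at least $2K\log\lambda$. Let $K\to\infty$.

\emph{Divergent case.} Fix $\varepsilon>0$, and define
\[
k_1=1,\qquad L_i=\lceil\varepsilon\ell_{k_i}\rceil,\qquad k_{i+1}=k_i+L_i .
\]
Since $\ell_k=o(k)$, we have $k_{i+1}/k_i\to1$. Since $1\le\ell_{k_{i+1}}/\ell_{k_i}\le k_{i+1}/k_i$, it follows that $L_i\sim L_{i+1}\sim\varepsilon\ell_{k_{i+2}}$.

Call a word $b$ of length $L_i$ \emph{good} if it has exactly $r$ ones and $W_b\ge c_3^{-(1+L_i)}I$. The set $\{-L_i,\dots,-1\}^r$ contains $\lfloor L_i/D\rfloor^r$ disjoint cubes of side $D$. By Lemma~\ref{l:cube}, each of them yields a good word, and each word arises from at most $r!$ cubes. So for large $i$ there are at least $cL_i^r$ good words, where $c>0$ does not depend on $i$.

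Let $G_i$ be the event that $\gamma^{k_{i+1}}|_{L_i}$ dominates a good word coordinatewise. These events depend on disjoint sets of times and are therefore independent. They are also increasing, so we obtain a lower bound for $\PP(G_i)$ by reducing all arrival probabilities in $[k_i,k_{i+1})$ to $q_i=\min(p_{k_{i+1}},1/L_i)$. Summing the probabilities of the good words themselves gives, for large $i$,
\[
\PP(G_i)\ge cL_i^r\,q_i^r(1-q_i)^{L_i}\ge\frac c4\min\big(1,\,L_ip_{k_{i+1}}\big)^r .
\]
On the other hand,
\[
\sum_{k=k_{i+1}}^{k_{i+2}-1}p_k^r\,\ell_k^{\,r-1}\le L_{i+1}\,p_{k_{i+1}}^r\,\ell_{k_{i+2}}^{\,r-1}=O\big((L_ip_{k_{i+1}})^r\big).
\]
Hence $\sum\PP(G_i)=\infty$, and a.s.\ infinitely many $G_i$ occur. On $G_i$, Lemma~\ref{l:upper} gives
\[
\Tr P_{k_{i+1}}\le c_2^{L_i}\big(1+c_3^{1+L_i}\big).
\]
The $\liminf$ is therefore at most $\varepsilon\log(c_2c_3)$. The constants $c_2$ and $c_3$ do not depend on $\varepsilon$, so letting $\varepsilon\to0$ along a sequence completes the proof. \qed

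\section{Conclusions}\label{s5}

When $(A,Q^{1/2})$ is stabilizable and the channel is ergodic, the covariance of the Kalman filter has a deterministic limit set, and the four a.s.\ stability notions reduce to two. Both are characterized by rank conditions on the recurrent arrival patterns, and over $\varphi$-mixing channels by series. For independent arrivals with monotone rates, the exponent that governs lower stability of an unstable detectable system is the sampling index.

One case is not settled here. If $A$ has a nontrivial Jordan block on the unit circle, we have proved the explicit formula \eqref{formula} only on the two classes of paths listed in Theorem~\ref{t2}(i). Theorems~\ref{t1}, \ref{t3} and~\ref{t4} hold for such systems as stated.

\end{document}
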